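# SPARSE MONOTONE EQUATIONS ARE ALMOST AS HARD AS DENSE ONES: WORST-CASE BOUNDS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be monotone and $L$-Lipschitz, with a feasible zero within distance $D$ of the starting point, and put $\Lambda=LD/\varepsilon$. Methods that ignore sparsity reach $\|F(x)\|\le\varepsilon$ with $O(\Lambda^2)$ evaluations under a convex constraint, with $O(\Lambda)$ without constraints, and with $O(\Lambda^{1/2})$ for unconstrained gradient maps. We prove that knowing a sparsity pattern with at most $s$ entries in each row and column lowers these worst-case exponents by at most $O(1/s)$. The lower bounds hold for all randomized methods, in dimension polynomial in $\Lambda$, and the constrained one holds on the nonnegative orthant. The first two remain true for smooth maps when all derivatives are supplied. For $s$ of order $\ln\Lambda$, all three are tight up to logarithmic factors.

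**MSC:** 65H10; 65K05; 65Y20; 90C60

**Keywords:** Nonlinear monotone equations, Sparsity, Projection method, Evaluation complexity

## 1. Introduction

We study the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

for a monotone Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ and a closed convex set $\Omega$. Large instances are often treated by the projection scheme of Solodov and Svaiter [2],

$$z_k=x_k+\alpha_kd_k,\qquad x_{k+1}=P_\Omega\Big[x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k)\Big]. \tag{1.2}$$

Abubakar, Rilwan, Yimer, Ibrahim and Ahmed [1] combine (1.2) with three conjugate descent directions. They prove convergence and report experiments with up to $10^5$ unknowns. In all eight of their test problems an equation involves at most three unknowns, and six are posed on $\mathbb R^n_+$. Their algorithms make no use of this sparsity. Could a method that knows which unknowns enter which equations be fundamentally faster?

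There is reason to expect so. Suppose that the Jacobian has at most $s$ nonzero entries in each row and column. The grouping technique of Curtis, Powell and Reid [3] then gives a finite difference Jacobian from $s^2+1$ evaluations, whatever $n$ is. In particular, an affine problem can be solved exactly at that cost. Sparse and partitioned quasi-Newton methods [4, 5] exploit similar structure.

The usual lower bounds [6–10] do not answer the question, because they impose no pattern known to the method. For example, Nesterov's worst function [7] has a tridiagonal Hessian, and it becomes hard for arbitrary methods only after an unknown dense rotation.

Closest to our setting is the work of Dong, Jiang, Lee, Padmanabhan and Ye [11] on sums of convex functions of few variables each. They need only a nearly linear number of queries to single terms, chosen one after another. Their lower bound corresponds to logarithmically many full evaluations. We know of no published polynomial lower bound on full evaluations for a known pattern with boundedly many entries per row and column.

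We show that such a pattern gives almost no advantage in the worst case. Let $s\ge29$, $\eta=24/(s-4)$ and $\Lambda=LD/\varepsilon$. Our bounds, in dimension polynomial in $\Lambda$, are as follows.

| Problem | Sufficient, ignoring sparsity | Necessary with a known pattern, up to factors of $s$ and $\ln\Lambda$ |
|---|---|---|
| $\Omega=\mathbb R^n$ | $O(\Lambda)$ | $\Lambda^{1-\eta}$ |
| $\Omega=\mathbb R^n_+$ | $O(\Lambda^2)$ | $\Lambda^{2-4\eta}$ |
| $\Omega=\mathbb R^n$, $F=\nabla f$ | $O(\Lambda^{1/2})$ | $\Lambda^{(1-\eta)/2}$ |

The whole map is sparse in these examples, and the constraint couples no variables. The second row says that (1.2) is nearly optimal even on large sparse systems. The third carries the classical lower bound for smooth convex minimization over to sparse functions.

Several ingredients come from other fields. The hidden computation is a form of pointer chasing [12]. Its pointers are concealed by the Forrelation problem [13], in an exact form close to the bent function construction of Girish and Servedio [14]. We also use the Fourier slice identity for finite planes [15] and Patarin's way of comparing transcripts [16]. Encoding a circuit as a sparse system is familiar from [17]. The new step is a shallow nonexpansive circuit with small gates that reads a large hidden table and loses almost no norm.

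Section 2 contains the construction and the lower bounds. Section 3 compares them with existing methods, and Section 4 concludes.

## 2. Construction: Inspiration and complexity analysis

**Definition 2.1.** An *$s$-sparse pattern* is a list of sets $S_1,\dots,S_n\subset\{1,\dots,n\}$ such that each set has at most $s$ elements and each index lies in at most $s$ sets. A map $F$ has this pattern if $F_i$ depends only on the $x_j$ with $j\in S_i$.

Our assumptions are the following.

- $(K_1)$ $F$ is monotone on $\mathbb R^n$.
- $(K_2)$ $F$ is $L$-Lipschitz on $\mathbb R^n$.
- $(K_3)$ Problem (1.1) has a solution within distance $D$ of a given $x_0\in\Omega$.
- $(K_4)$ $F$ has a given $s$-sparse pattern.

A *method* knows $\Omega,x_0,L,D,\varepsilon$ and the pattern. It evaluates $F$ exactly at adaptively chosen points of $\mathbb R^n$, and may use randomness and unlimited computation. It *succeeds* if it outputs $x\in\Omega$ with $\|F(x)\|\le\varepsilon$. All implied constants below are absolute.

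The zero of our map will record a walk through the lines of a finite plane. A word written along the current line determines the next line. One evaluation can read a few words completely, or a few letters of every word, but a few letters reveal almost nothing. The walk must therefore be followed nearly step by step.

**Definition 2.2.** A *gate* is a positively homogeneous map $G$ between Euclidean spaces such that

$$\|G(u)\|=\|u\|,\qquad \langle G(u),G(u')\rangle\ge\langle u,u'\rangle. \tag{2.1}$$

A *circuit of depth $h$* consists of layers $0,\dots,h$ of scalar wires and maps $G_1,\dots,G_h$. The map $G_l$ sends layer $l-1$ to layer $l$ and is a direct sum of gates, so each wire of layer $l-1$ enters exactly one gate.

Gates are nonexpansive, and their direct sums and compositions satisfy (2.1). Idle wires pass through scalar identity gates. To *discard* a wire means to leave it idle until the end.

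Linear isometries are gates, including the map $\mathbb R^0\to\mathbb R$ that supplies a zero wire. So are

$$t\mapsto(t_+,t_-),\qquad (t,t')\mapsto\sqrt{t^2+t'^2},\qquad (t,t')\mapsto(\max\{t,t'\},\min\{t,t'\}).$$

With these we can take the norm of $K$ wires, or their Walsh–Hadamard transform when $K$ is a power of two, in depth $O(\ln K)$. We can also multiply a wire by a number in $[0,1]$, by discarding one output of an isometry.

**Lemma 2.3.** *Let $0<\rho<\pi/4$. Let $\theta_j$ be finitely many unit vectors with mutual angles at least $2\rho$, and let $y_j$ be unit vectors in another space. Define*

$$G(u)=\|u\|(\cos\phi,\;y_j\sin\phi)\quad\text{if } u\ne0 \text{ and } \phi=\rho-\angle(u,\theta_j)>0,$$

*and $G(u)=(\|u\|,0)$ for all other $u$. Then $G$ is a gate and $G(\theta_j)=(\cos\rho,y_j\sin\rho)$. The value $G(u)$ depends on at most one $y_j$, and $u$ determines which one.*

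*Proof.* The open caps of radius $\rho$ are disjoint, so it suffices to show that $G$ does not increase angles. Put $\phi_j(u)=(\rho-\angle(u,\theta_j))_+$. If neither $u$ nor $u'$ lies in a cap other than the $j$th, their images form the angle $|\phi_j(u)-\phi_j(u')|\le\angle(u,u')$. If they lie in different caps $j,j'$, the images form an angle at most

$$2\rho-\angle(u,\theta_j)-\angle(u',\theta_{j'})\le\angle(u,u'). \qquad∎$$

We call $G$ a *cap gate* with directions $\theta_j$.

**Parameters.** Fix integers $s\ge29$ and $h\ge2$, and put $d=s-3$. Let $r$ be the least power of two with $r\ge400h^6$, and set

$$q=2r^2=2^m,\qquad M=\lceil q^{1/(d-1)}\rceil,\qquad \rho=\frac1{4M\sqrt{2d}},\qquad R=\Big\lceil\frac{\ln q}{\sin^2\rho}\Big\rceil .$$

Since $q=O(h^{12})$ and $\eta=24/(d-1)$, we have

$$m=O(\ln h),\qquad R=O(sh^\eta\ln h). \tag{2.2}$$

Choose $q$ distinct vectors $(1,g/M)$ with $g\in\{0,\dots,M-1\}^{d-1}$. Normalize them and call them $\theta_a\in\mathbb R^d_+$, indexed by $a\in\mathbb F_q$.

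Their mutual angles are at least $4\rho$. Indeed, let $p,p'$ be two of the unnormalized vectors. Their first coordinate and a coordinate in which they differ give $1/M\le\sqrt2\,\|p-tp'\|$ for every real $t$. Since $\|p\|\le\sqrt d$, the sine of their angle is at least $1/(M\sqrt{2d})$.

The *switch* is the cap gate whose four directions are mapped as follows:

$$\begin{aligned}(\cos\rho,0,\pm\sin\rho)&\mapsto(\cos\rho,\pm\sin\rho,0),\\ (0,\cos\rho,\pm\sin\rho)&\mapsto(\cos\rho,0,\pm\sin\rho).\end{aligned}$$

**Words.** On a field of characteristic two write $\chi(t)=(-1)^{\operatorname{Tr}t}$. For $u,u'\in\mathbb F_r^2$ put $[u,u']=u_1u'_2+u_2u'_1$, and define

$$(\mathcal Hf)(u')=\frac1r\sum_u\chi([u,u'])f(u).$$

Up to relabelling, $\mathcal H$ is the orthogonal Walsh–Hadamard transform. A *word* is a vector $W=(W',W'')\in\{\pm1\}^q$ whose two halves are indexed by $\mathbb F_r^2$. For $\sigma\in\{0,1\}$ let

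$$\pi_\sigma(W)=\frac{\|\mathcal HW'+(-1)^\sigma W''\|}{\sqrt{2q}}.$$

**Lemma 2.4.** *For each $\sigma\in\{0,1\}$ there is a distribution $\nu_\sigma$ on words with the following properties.*

1. *Always $\pi_\sigma(W)=1$ and $\pi_{1-\sigma}(W)=0$.*
2. *Any $X$ prescribed letters take any prescribed values with probability at least $(1-X^2/r)2^{-X}$.*

*A uniformly random word has $\pi_1(W)<1/2$ with probability at most $e^{-q/16}$.*

*Proof.* Let $U$ be a one-dimensional subspace of $\mathbb F_r^2$, and put $f_{a,b}(u)=1_{U+a}(u)\chi([u,b])$. Summing over $U$ gives

$$(\mathcal Hf_{a,b})(u)=1_{U+b}(u)\,\chi([a,u+b]).$$

Choose $U$ and $c\in\mathbb F_r^2$ uniformly and independently. Choose independent uniform signs $\tau_a$, where $a$ runs through fixed representatives of the cosets of $U$. Define

$$W'=\sum_a\tau_af_{a,a+c},\qquad W''=(-1)^\sigma\mathcal HW'.$$

This is a word, and it satisfies (1).

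Given $U$ and $c$, each letter is one of the $\tau_a$ times a fixed sign. Two letters at positions $u,u'$ in the same half use the same $\tau_a$ exactly when $u+u'\in U$. In different halves the condition is $u+u'+c\in U$. Each event has probability at most $1/r$. If no such event occurs among the $X$ letters, they are independent and uniform. This proves (2).

Finally, $\pi_1(W)^2=\frac12-\langle\mathcal HW',W''\rangle/q$. Conditioning on $W'$ and applying Hoeffding's inequality gives the last assertion. ∎

**Lines.** The *line* $v=(a,b)\in\mathbb F_q^2$ is the set $\{(i,ai+b):i\in\mathbb F_q\}$, and $a$ is its slope. A *plane* is an array of wires indexed by the points of $\mathbb F_q^2$. Let $p_v=q^{-1/2}1_v$, a unit vector on a plane.

**Lemma 2.5 (sorting).** *Let $\vartheta_a\in\mathbb R^K_+$, $a\in\mathbb F_q$, be unit vectors with at most $d$ nonzero entries each. There is a circuit of depth $O(m)$ that maps every $p_v$, $v=(a,b)$, to the $K$ planes*

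$$(1-1/q)\,\vartheta_{a,j}\,p_v,\qquad j=1,\dots,K,$$

*and discarded wires.*

*Proof.* The Fourier transform on $\mathbb F_q^2$ is a relabelled Walsh–Hadamard transform, and

$$\hat p_v(\xi,\xi')=q^{-1/2}\chi(b\xi')\,1[\xi=a\xi'].$$

Apart from the zero frequency, $\hat p_v$ is supported on $Z_a=\{(a\xi',\xi'):\xi'\ne0\}$. The sets $Z_a$ are disjoint.

Transform the input plane and discard the frequencies outside $\bigcup_aZ_a$. Distribute each wire of $Z_a$ over $K$ arrays by the isometry $t\mapsto t\vartheta_a$. This takes one gate with at most $d$ outputs, and all unfilled positions receive zero wires.

Transforming back gives the planes $\vartheta_{a,j}(p_v-q^{-3/2}\mathbf 1)$. Their positive parts are the required planes, and we discard their negative parts. ∎

A *table* $H$ assigns a word $H(v)$ to each line. Using a fixed bijection between letter positions and $\mathbb F_q$, we write the $i$th letter of $H(v)$ at the point $(i,ai+b)$. Each point thus carries one letter for each slope.

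**Lemma 2.6 (reading).** *For each table $H$ there is a circuit of depth $O(Rm^2)$, with inputs indexed by lines, that maps*

$$e_v\longmapsto\gamma\big(\pi_0(H(v))\,e_{v,0}+\pi_1(H(v))\,e_{v,1}\big) \tag{2.3}$$

*apart from discarded wires. The number $\gamma\in(0,1]$ is independent of $v$ and $H$, and $\gamma^2\ge1-5Rm/q$. Each gate has at most $d+2$ input and output wires in total.*

*The wiring is independent of $H$, and only $Rq^2$ gates depend on $H$. These **table gates** are cap gates with directions $\theta_a$ whose signs $y_a$ are letters of $H$. On input $e_v$, each receives a nonnegative multiple of some $\theta_a$.*

*Proof.* We follow the input $e_v$, $v=(a,b)$, through a circuit that does not depend on $v$.

First spread each input wire evenly over $q$ wires, one for each point of its line, using a tree of isometries. At each point take the norm of the $q$ wires belonging to it. This gives a *control plane* equal to $p_v$.

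Now make $R$ passes through the following three operations. Suppose that the control plane is $tp_v$ at the start of a pass.

*Look up.* Sort the control plane with $\vartheta_a=\theta_a$, and put $t'=t(1-1/q)$. Each point of $v$ now carries the vector $t'q^{-1/2}\theta_a$, and all other points carry zero. At every point apply the cap gate whose signs are the letters written there.

The first outputs form the new control plane $t'\cos\rho\;p_v$. The second outputs form a *data plane*. It equals $t'\sin\rho\;q^{-1/2}H(v)$ along $v$ and vanishes elsewhere.

*Route.* Write slopes as strings of $m$ bits. Suppose that, for some $j<m$, there is one data plane for each string of length $j$. Suppose also that the data lie in the plane indexed by the first $j$ bits of $a$. This holds for $j=0$.

Sort the control plane into $2^{j+1}$ planes according to the first $j+1$ bits of the slope, and multiply all data wires by $1-1/q$. For each string $u$ of length $j$ and each point, apply a switch to the wires from control planes $u0$ and $u1$ and from data plane $u$. The second and third outputs form the new data planes $u0$ and $u1$. The norm over $u$ of the first outputs forms the new control plane.

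Along $v$ the ratio of data to control remains $\pm\tan\rho$. Hence every switch receives either zero or a positive multiple of one of its four directions. Our supposition therefore holds for $j+1$, with control and data both multiplied by $1-1/q$. Continue until $j=m$.

*Decode.* The data planes are now indexed by slopes, so every line has $q$ data wires of its own. For each line, apply $\mathcal H$ to the first half of these wires. Then form normalized sums and differences with the second half, and take the two norms. Data equal to $cq^{-1/2}H(v)$, with $c\ge0$, give the outputs $c\pi_0(H(v))$ and $c\pi_1(H(v))$. All other lines give zero.

A pass has depth $O(m^2)$. With $\beta=(1-1/q)^{m+1}$, pass $j$ has $c=\beta^j\cos^{j-1}\rho\,\sin\rho$. Finally, for each line and each $\sigma$, take the norm of the $R$ results, and discard the control plane. We obtain (2.3) with

$$\gamma^2=\sum_{j=1}^R\beta^{2j}\cos^{2j-2}\rho\,\sin^2\rho\ \ge\ \beta^{2R}(1-\cos^{2R}\rho)\ \ge\ 1-\frac{2R(m+1)+1}{q}. \qquad∎$$

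Identify lines with strings of $2m$ bits. Let $\operatorname{sh}(v,\sigma)$ be the string obtained by deleting the first bit of $v$ and appending $\sigma$. A *register* is an array of wires indexed by lines.

**Construction 1**

**Step 0.** Given $N\ge1$, put $T=2m(N+1)$. Draw independent uniform bits $\sigma_1,\dots,\sigma_T$, and put $\sigma_{T+1}=0$. Set $v_0=0$ and $v_t=\operatorname{sh}(v_{t-1},\sigma_t)$.

**Step 1.** Draw tables $H_1,\dots,H_{T+1}$. Given the bits, all words are independent. The word $H_t(v_{t-1})$ has law $\nu_{\sigma_t}$, and all other words are uniform.

**Step 2.** *Stage $t$* applies the reader for $H_t$ to a register. It then forms a new register, whose wire $v'$ is the norm of the two wires $(v,\sigma)$ with $\operatorname{sh}(v,\sigma)=v'$.

**Step 3.** The *test* splits a register $y$ into two copies of $y/\sqrt2$. A tournament of max–min gates extracts the largest entry $o_1$ of the first copy. The second copy enters the reader for $H_{T+1}$. The wire $o_2$ is minus the joint norm of the remaining entries of the first copy and all reader outputs $(v,1)$.

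**Step 4.** *Circuit A* consists of stages $1,\dots,T$, followed by identity layers. *Circuit B* is the same, except that its last layers perform the test. Both have depth $h$ and input $z^0=e_{v_0}$.

We insert identity layers so that no two consecutive maps $G_l$ contain nonidentity gates. We pad each stage and the test to a common depth $\ell=C_0Rm^2$, with an absolute integer $C_0\ge5$. By (2.2),

$$\ell\le C_1sh^\eta\ln^3h. \tag{2.4}$$

From now on we require

$$N+2\le\frac h{2m\ell}. \tag{2.5}$$

Then $(T+1)\ell\le h$, so both circuits fit into depth $h$. Each layer adds $O(sq^3)$ wires, so the total number of wires is $O(sh^{38})$.

Let $z^l=G_l(z^{l-1})$ be the true values of the wires. Every $z^l$ has norm one. By Lemmas 2.4 and 2.6, the register after stage $T$ equals

$$\lambda e_{v_T},\qquad \lambda^2=\gamma^{2T}\ge1-h/q. \tag{2.6}$$

In particular, $\gamma\ge\lambda\ge0.999$.

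**Lemma 2.7 (hiding).** *A randomized procedure inspects the tables in $N$ rounds. In each round it chooses, on the basis of earlier rounds, at most $Rq^2$ letters of each table and learns their values. It then names at most $q$ lines. The probability that it names $v_T$ is at most $1/20+1/q$.*

*Proof.* We may fix the procedure's random choices. For $0\le j\le N$, let $\mathbb P_j$ be the distribution of Construction 1, modified so that the tables $H_t$ with $t>2mj$ are entirely uniform. Let $\mathbb P_{N+1}$ be the unmodified distribution.

Write $\sigma$ for the sequence of bits and $\mathcal T_j$ for the record of the first $j$ rounds. Let $X_j$ count the distinct letters inspected in those rounds that belong to the words $H_t(v_{t-1})$ with $t>2mj$. Put

$$\delta_j=\mathbb E_{\mathbb P_j}\min\{1,X_j/\sqrt r\}.$$

Given $\sigma$, the probability of a record is a product over words. Lemma 2.4(2) therefore gives, for $j'\ge j$,

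$$\mathbb P_{j'}(\sigma,\mathcal T_j)\ge(1-X_j^2/r)\,\mathbb P_j(\sigma,\mathcal T_j).$$

Thus the laws of $(\sigma,\mathcal T_j)$ under $\mathbb P_{j'}$ and $\mathbb P_j$ have total variation distance at most $\delta_j$.

Since $X_j$ is a function of $(\sigma,\mathcal T_{j-1})$, it follows that

$$\delta_j\le\delta_{j-1}+\mathbb E_{\mathbb P_{j-1}}X_j/\sqrt r,\qquad\delta_0=0.$$

Under $\mathbb P_{j-1}$, the tables depend only on the first $2m(j-1)$ bits. For $t>2mj$, the string $v_{t-1}$ consists of later bits. It is therefore uniform among the $q^2$ lines and independent of the inspected positions. Consequently

$$\mathbb E_{\mathbb P_{j-1}}X_j\le(T+1)jR\le hN,$$

and $\delta_N\le hN^2/\sqrt r\le h^3/\sqrt r\le1/20$.

Under $\mathbb P_N$, the string $v_T$ is uniform and independent of the tables, so it is named with probability at most $1/q$. Passing to $\mathbb P_{N+1}$ adds at most $\delta_N$. ∎

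For gradient maps we need a convex version of each gate.

**Lemma 2.8.** *Each gate $g$ of circuit A has an associated closed convex set $C_g$ of input–output pairs with the following properties.*

1. *The true pair $(u^*,y^*)$ lies in $C_g$, and $\langle u^*,u\rangle\le\langle y^*,y\rangle$ for all $(u,y)\in C_g$.*
2. *Only the sets belonging to table gates depend on the tables. The projection of a point onto such a set depends on at most one letter, whose position is determined by the point.*

*Proof.* If $g$ is not a table gate, take the closed convex hull of its graph and use (2.1).

For a table gate with signs $y_a$, and for $\tau=\pm1$, put

$$k_{a,\tau}=(\theta_a,\cos\rho,\tau\sin\rho),\qquad \psi_{a,\tau}(u,y)=\langle\theta_a,u\rangle-\langle(\cos\rho,\tau\sin\rho),y\rangle .$$

Let $\mathcal K$ be the convex cone generated by all $k_{a,\tau}$, and define

$$C_g=\{w\in\mathcal K:\psi_{a,y_a}(w)\le0\text{ for all }a\}.$$

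We have $\psi_{a,\tau}(k_{a,\tau})=0$ and $\psi_{a,\tau}(k_{a,-\tau})=1-\cos2\rho$. For $a'\ne a$,

$$\psi_{a,\tau}(k_{a',\tau'})\le\cos4\rho-\cos2\rho<-(1-\cos2\rho).$$

The true pair is a nonnegative multiple of some $k_{a,y_a}$, so (1) follows.

Call $a$ *active* at $w\in\mathcal K\setminus\{0\}$ if $\psi_{a,\tau}(w)\ge0$ for some $\tau$. In any nonnegative representation of $w$, the generators $k_{a,\pm1}$ must then carry more than half of the total coefficient. Hence at most one index is active.

Given a point, let $w$ be its projection onto $\mathcal K$. If $w=0$ or no index is active, then $w$ is also its projection onto $C_g$. Otherwise let $a$ be the active index, and project the point onto $\mathcal K\cap\{\psi_{a,y_a}\le0\}$.

The result either equals $w$ or satisfies $\psi_{a,y_a}=0$. Thus it is zero or has $a$ as its only active index. It therefore belongs to $C_g$ and is the required projection. It depends only on $y_a$. ∎

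**Theorem 2.9.** *There is an absolute constant $c>0$ with the following property. Let $s\ge29$, $\eta=24/(s-4)$, $L,D,\varepsilon>0$ and $\Lambda=LD/\varepsilon\ge3$. Consider one of the following cases, with an integer $N\ge1$.*

*(a) $\Omega=\mathbb R^n$ and $\displaystyle N\le\frac{c\,\Lambda^{1-\eta}}{s\ln^4\Lambda}$.*

*(b) $\Omega=\mathbb R^n_+$ and $\displaystyle N\le\frac{c\,\Lambda^{2-4\eta}}{s^2\ln^7\Lambda}$.*

*(c) $\Omega=\mathbb R^n$, $F$ is required to be the gradient of a convex function, and $\displaystyle N\le\frac{c\,\Lambda^{(1-\eta)/2}}{s\ln^4\Lambda}$.*

*Then there are a dimension $n=O(s\Lambda^{76})$, a point $x_0$, an $s$-sparse pattern and a finite family of maps satisfying $(K_1)$–$(K_4)$ for these data, such that every method making at most $N$ evaluations succeeds with probability less than $1/10$ on some member of the family.*

*Proof.* It suffices to construct examples for parameters $L_0,D_0,\varepsilon_0$ with $L_0D_0/\varepsilon_0\le\Lambda$. Indeed, one can then replace $F$ by

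$$x\mapsto\frac{LD}{L_0D_0}F(D_0x/D).$$

The unknown is $x=(x^1,\dots,x^h)$, with one coordinate for each wire in layers $1,\dots,h$. We put $x^0=z^0$ and $z=(z^1,\dots,z^h)$, so that $\|z\|=\sqrt h$.

In each case, an evaluation will be determined by at most one letter per table gate, at a position determined by the query point. A method is then a procedure of the kind covered by Lemma 2.7. We show that a successful output identifies $v_T$ or a short list containing it. This bounds the average success probability over the tables, and hence the success probability for some fixed tables.

For (a) and (b), take $0<t\le1$ and define

$$F^l(x)=x^l-tG_l(x^{l-1}),\qquad l=1,\dots,h. \tag{2.7}$$

This is the identity minus a $t$-Lipschitz map, so it is monotone and $2$-Lipschitz. Each row and column of its pattern has at most $d+2$ entries. Lemma 2.3 gives the required dependence on the letters.

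The unique zero is $(t^lz^l)_{l}$. By homogeneity and nonexpansiveness, for $0\le j<h$,

$$\big\|x^h-t^{h-j}G_h\circ\cdots\circ G_{j+1}(x^j)\big\|\le\sum_{l>j}\|F^l(x)\|\le\sqrt{h-j}\,\|F(x)\|. \tag{2.8}$$

**Case (a).** Use circuit A, with $t=1-1/(2h)$ and $x_0=0$. Take

$$L_0=2,\qquad D_0=\sqrt h,\qquad\varepsilon_0=\frac1{5\sqrt h}.$$

Since $t^h\ge1/2$, the register in the last layer of the zero is a multiple of $e_{v_T}$ with coefficient at least $0.49$.

If $\|F(x)\|\le\varepsilon_0$, then (2.8) with $j=0$ shows that the register in $x^h$ is within $0.2$ of this vector. Its largest entry is therefore at $v_T$. By Lemma 2.7, the success probability is at most $1/20+1/q<1/10$.

Here $L_0D_0/\varepsilon_0=10h$. Choose $h=\lfloor\Lambda/10\rfloor$. For small $c$, the hypothesis on $N$ and (2.4) imply $h\ge2$ and (2.5).

**Case (b).** Use circuit B, with $t=1$. Define $\Omega$ by

$$x_{o_1}\ge0.69,\qquad x_{o_2}\ge-0.01,\qquad x_i\ge-2\ \text{ for all other wires }i.$$

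A translation turns this set into $\mathbb R^n_+$.

By (2.6) and $\sigma_{T+1}=0$, we have $z_{o_1}=\lambda/\sqrt2>0.7$ and $z_{o_2}=0$. All coordinates of $z$ lie in $[-1,1]$, so $z$ is in the interior of $\Omega$. Take

$$x_0=0.69\,e_{o_1},\qquad L_0=2,\qquad D_0=\sqrt h,\qquad\varepsilon_0=\frac1{10\sqrt\ell}.$$

Suppose that $x\in\Omega$ and $\|F(x)\|\le\varepsilon_0$. Let $y$ be the register in layer $h-\ell$ of $x$, and let $v$ index its largest entry. By (2.8), the exact outputs of the test on $y$ satisfy $o_1\ge0.59$ and $|o_2|\le0.11$. Thus

$$y_v/\sqrt2\ge0.59,\qquad \|y-y_ve_v\|/\sqrt2\le0.11,$$

and the reader outputs indexed by the bit $1$ have norm at most $0.11$.

By nonexpansiveness, these outputs have norm at most $0.22$ on the input $y_ve_v/\sqrt2$. Equation (2.3) now gives

$$0.59\,\gamma\,\pi_1(H_{T+1}(v))\le0.22,$$

so $\pi_1(H_{T+1}(v))<1/2$.

By Lemma 2.4, no line other than $v_T$ satisfies this inequality, except on an event of probability at most $q^2e^{-q/16}$. The success probability is therefore at most

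$$1/20+1/q+q^2e^{-q/16}<1/10.$$

Here $L_0D_0/\varepsilon_0=20\sqrt{h\ell}$. Choose

$$h=\Big\lfloor\frac{\Lambda^{2-2\eta}}{400\,C_1s\,(2\ln\Lambda)^3}\Big\rfloor,$$

where we may assume $C_1\ge1$. For small $c$, the hypothesis gives $2\le h\le\Lambda^2$. By (2.4), $20\sqrt{h\ell}\le\Lambda$. Moreover, $h/(2m\ell)$ is at least a constant multiple of $\Lambda^{2-4\eta}/(s^2\ln^7\Lambda)$, so (2.5) holds.

**Case (c).** Use circuit A, and let $x_g$ denote the input and output wires of gate $g$. With $\mu=1/(16h^2)$, put

$$f(x)=\frac12\sum_g\operatorname{dist}(x_g,C_g)^2+\frac\mu2\|x\|^2,\qquad F=\nabla f.$$

Every wire belongs to at most two gates, so $F$ is $3$-Lipschitz. At most one of those gates is not a scalar identity. The pattern is therefore symmetric, with at most $d+3=s$ entries per row. Lemma 2.8(2) gives the required dependence on the letters.

Since $f(z)=\mu h/2$, the minimizer has norm at most $\sqrt h$. Take

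$$x_0=0,\qquad L_0=3,\qquad D_0=\sqrt h,\qquad\varepsilon_0=\mu\sqrt h.$$

If $\|F(x)\|\le\varepsilon_0$, strong convexity gives $f(x)-\min f\le\mu h/2$. Hence

$$\sum_g\operatorname{dist}(x_g,C_g)^2\le2\mu h,\qquad\|x\|^2\le2h. \tag{2.9}$$

Write $x_g=(u_g,y_g)$, and let $(u_g^*,y_g^*)$ be the true pair. Lemma 2.8(1) and $\|u_g^*\|=\|y_g^*\|$ give

$$\langle u_g^*,u_g\rangle-\langle y_g^*,y_g\rangle\le\sqrt2\,\|u_g^*\|\operatorname{dist}(x_g,C_g).$$

When we sum over all gates, the left side telescopes. Since $\sum_g\|u_g^*\|^2=h$, the Cauchy–Schwarz inequality and (2.9) yield

$$1-\langle z^h,x^h\rangle\le\sqrt{2h}\,\sqrt{2\mu h}=\tfrac12.$$

By (2.6), the part of $z^h$ outside the register has norm at most $\sqrt{h/q}$. It contributes at most $\sqrt2\,h/\sqrt q<0.01$ to this inner product. The register entry of $x^h$ at $v_T$ is therefore greater than $0.4$.

By (2.9), at most $13h\le q$ entries exceed $0.4$. Lemma 2.7 again bounds the success probability by a number less than $1/10$.

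Here $L_0D_0/\varepsilon_0=48h^2$. The choice $h=\lfloor\sqrt{\Lambda/48}\rfloor$ satisfies (2.5) for small $c$.

In all three cases $h\le\Lambda^2$, which gives the bound on $n$. ∎

**Remark 2.10.** The maps in (a) and (c) are strongly monotone with modulus at least $L/\Lambda$. In (c), the value $f(x)$ depends on the same letters as the gradient, and the proof uses only a bound on $f(x)-\min f$. The same lower bound therefore holds for reaching $f(x)-\min f\le LD^2/(2\Lambda)$ with function values and gradients.

**Corollary 2.11.** *With a smaller $c$, parts (a) and (b) remain true for $C^\infty$ maps when each evaluation returns all derivatives of $F$ at the query point.*

*Proof.* For $\delta>0$, let $S(u)=(1-\delta/\|u\|)_+u$ with $S(0)=0$. This map is nonexpansive. Replace each table gate $G$ by $G\circ S$. Then convolve every gate with a fixed smooth probability kernel supported in the ball of radius $\delta\rho/10$. The resulting maps are smooth, nonexpansive and uniformly within $2\delta$ of the original gates.

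The map $G\circ S$ depends on the sign $y_a$ only on the set

$$\{u:\|u\|>\delta,\ \angle(u,\theta_a)<\rho\}.$$

These sets are at mutual distance at least $2\delta\sin\rho$. Thus, on a neighbourhood of any query, each smoothed table gate depends on at most one letter. Lemma 2.7 applies to the derivative oracle.

The map $\tilde F$ defined by (2.7) with the new gates is monotone and $2$-Lipschitz, has the same pattern, and is within $2\delta\sqrt n$ of $F$. Its unique zero, computed layer by layer, tends to that of $F$ as $\delta\to0$.

For small $\delta$, this zero lies in $\Omega$ and within $2D_0$ of $x_0$. Moreover, $\|\tilde F(x)\|\le\varepsilon_0/2$ implies $\|F(x)\|\le\varepsilon_0$. The preceding proof applies with $\Lambda/4$ in place of $\Lambda$. ∎

## 3. Comparison with existing methods

Our results concern all methods, so we compare them with proved upper bounds in place of numerical experiments.

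Consider (1.2) with $d_k=-F(x_k)$ and $\alpha_k=1/(2L)$. By $(K_2)$,

$$\langle F(z_k),x_k-z_k\rangle\ge\frac{\|F(x_k)\|^2}{4L},\qquad\|F(z_k)\|\le\tfrac32\|F(x_k)\|.$$

For a solution $\bar x$, the standard projection inequality [1, (2.16)] then gives

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\frac{\|F(x_k)\|^2}{36L^2}.$$

So $O(\Lambda^2)$ evaluations suffice on any closed convex set.

Without constraints, anchored extragradient methods need $O(\Lambda)$ evaluations [18, 19]. For unconstrained gradient maps, $O(\Lambda^{1/2})$ evaluations suffice, by following an accelerated gradient method with the method of Kim and Fessler [20]; see [21].

**Corollary 3.1.** *Let $\theta=1,2,\frac12$ in cases (a), (b), (c), respectively. Let $\mathcal N_s(\Lambda)$ be the number of evaluations needed to succeed with probability at least $1/2$, in the worst case over all dimensions and $s$-sparse patterns. Then $\mathcal N_s(\Lambda)=O(\Lambda^\theta)$, and the following hold.*

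1. *For every $\delta>0$ there is a fixed $s$ such that $\mathcal N_s(\Lambda)\ge\Lambda^{\theta-\delta}$ for all large $\Lambda$.*
2. *For $s=29+\lceil\ln\Lambda\rceil$, the quantity $\mathcal N_s(\Lambda)$ equals $\Lambda^\theta$ up to powers of $\ln\Lambda$.*

*Proof.* Combine the upper bounds above with Theorem 2.9. For (1), choose $s$ with $4\eta<\delta$. For (2), note that $\Lambda^\eta\le e^{24}$. ∎

We do not determine the exact exponent for a fixed $s$, and the bounds give no information for small $s$. The constant $24$ and the dimension bound have not been optimized. The hard patterns are not banded, so the theorem does not settle the complexity of tridiagonal systems such as the test problems in [1].

## 4. Conclusions

A known pattern with $s$ entries per row and column reduces an affine monotone equation to $s^2+1$ evaluations. For Lipschitz nonlinear monotone equations in high dimension, it improves the worst-case exponent by at most $O(1/s)$. This holds without constraints, on the nonnegative orthant, and for unconstrained gradient maps. In the first two cases, exact derivatives do not remove the obstruction. As $s$ grows, derivative-free projection and accelerated methods are therefore nearly optimal on sparse problems, although they never use the pattern.
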